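# Risk Assessment of Stealthy Attacks on Uncertain Control Systems with an Optimal Number of Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many samples of an uncertain control system are needed to assess the risk of stealthy data injection attacks. Anand, Teixeira and Ahlén compute a sampled risk by a semidefinite program (SDP) whose matrix inequality grows with the number $N$ of samples. They assume that the adversary avoids detection in every scenario, and they do not bound the error of the computed value. We first obtain their value, to any relative accuracy, from an SDP whose matrix inequality has a size independent of $N$. Then, for systems of order $n$ with $m$ attack channels and spectral radius at most $\rho$, we show that $O\big(nm/((1-\rho)\epsilon)\big)$ samples certify, a priori, both the value and an attack with detection probability at most $\epsilon$. A lower bound shows that this order is optimal at fixed relative accuracy and confidence. Finally, with a further factor $\ln^2(1/\epsilon)$ in the sample size, we remove the restriction on the adversary and estimate the maximum expected loss itself.

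## I. Introduction

Attacks on industrial control systems have made quantitative risk assessment a standard step in deciding what to protect [2]. A common measure of attack impact is the output-to-output gain (OOG) [3], the largest performance loss that can be caused without triggering the detector. An adversary who does not know the plant exactly must commit to one attack for a whole family of plants. The risk is then evaluated on sampled plants, called scenarios, and the operator needs to know how reliable the result is. Three lines of work bear on this question.

Firstly, Anand, Teixeira and Ahlén [1] define the risk as the maximum expected loss. Their main result [1, Theorem 4.4] expresses a sampled version exactly as an SDP with a linear matrix inequality (LMI) of order $nN+m$. It assumes that the adversary insists on stealthiness in every scenario, which can understate the risk by any factor. The accompanying guarantee [1, Theorem 4.3] is a posteriori and concerns only the stealthiness of the computed attack.

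Secondly, later studies treat other risk metrics [4], [5], for an adversary who knows the realized plant. Faster computation is available for a single system [6] and for positive systems [7]. These works do not bound the sampling error for the adversary of [1].

Thirdly, general scenario theory gives a priori bounds for convex programs with finitely many variables [8], a posteriori bounds for non-convex programs [9], and margin bounds for decisions of bounded norm [10]. Here the decision is a signal of unrestricted length and energy.

Our contributions are the following.

1. We compute the value of the SDP of [1] within a factor $e^{\pm\eta}$, using $N$ scalar constraints and one LMI of order $O\big(m(n+\ln\frac1\eta)/(1-\rho)\big)$ (Theorem 4.3).
2. As the main result, we give an a priori guarantee on the value and on a computed attack (Theorem 4.4). Its sample size is optimal jointly in $n$, $m$, $\rho$ and $\epsilon$ when $n\ge3m$ (Theorem 4.7).
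3. We extend the computation and the guarantee to every tolerated detection probability, including the unrestricted problem posed in [1] (Theorems 4.3 and 4.5).

Several techniques are borrowed. Optimizing over autocorrelations is standard in input design [11], and Lemma 4.1 uses the look-ahead transformation of [12]. The proof of Theorem 4.4 combines the multiplier identity for John's ellipsoid [13], stability through regularization [14], and the bounding of moments by counting subsets [8]. The proof of Theorem 4.5 follows the random approximation argument of [15]. The lower bounds use rare informative samples as in [16] and the all-pass substitution of [17].

Sections II and III set up the system and the problem. Section IV contains the results, Section V illustrates them, and Section VI lists what remains open. The longer proofs are in the Appendix.

*Notation:* We write $\langle P,T\rangle=\operatorname{tr}(P^TT)$, and $\mathbb I$ is the indicator function. A signal is *finite* if it has finitely many nonzero samples, and all signals vanish at negative times. We put $[N]=\{1,\dots,N\}$. For weights $\omega_i$ and an index set $I$, $\omega(I)=\sum_{i\in I}\omega_i$. The parameters $\eta,\epsilon,\lambda$ lie in $(0,1)$, so that $e^{-\eta}\le1-\eta/2$.

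## II. Problem background

As in [1], the plant, controller and detector under an attack $a$ form the closed loop

$$
\begin{aligned}
x[k+1]&=A(\delta)x[k]+B(\delta)a[k],\qquad x[0]=0,\\
y_p[k]&=C_p(\delta)x[k]+D_p(\delta)a[k],\\
y_r[k]&=C_r(\delta)x[k]+D_r(\delta)a[k],
\end{aligned}\tag{1}
$$

with $x[k]\in\mathbb R^n$ and $a[k]\in\mathbb R^m$. The uncertainty $\delta\in\Omega$ has distribution $\mathbb P$. The energies of the performance output and the residual are

$$p(a,\delta)=\|y_p\|_{\ell_2}^2,\qquad r(a,\delta)=\|y_r\|_{\ell_2}^2 .$$

**Assumption 2.1.** The matrices in (1) are bounded Borel functions of $\delta$. Each $B(\delta)$ has full column rank, and each $A(\delta)$ has spectral radius at most $\rho\in[1/2,1)$. ◁

This is assumed throughout. It follows from the assumptions of [1] when the matrices depend continuously on $\delta$.

### A. Data injection attack scenario

The adversary knows $\mathbb P$ but not $\delta$. An attack is *stealthy* for $\delta$ if $r(a,\delta)\le1$. Following [1], only attacks with $x[k]\to0$ are admitted. By stability and the rank condition, this is equivalent to $a[k]\to0$, whatever $\delta$ is.

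### B. Impact on a known system

For a fixed $\delta$, the OOG is the supremum of $p(a,\delta)$ over stealthy attacks. The statistical results need it to be bounded.

**Assumption 2.2.** There is $\bar\gamma\in(0,\infty)$ with $p(a,\delta)\le\bar\gamma\,r(a,\delta)$ for all $\delta$ and all finite $a$. ◁

Some condition of this kind is unavoidable, since a scenario too rare to be sampled could otherwise carry an arbitrarily large expected loss. Neither our programs nor our sample sizes use the value of $\bar\gamma$.

## III. Problem formulation

**Definition 3.1 (Loss and detection probability).** For an attack $a$, let

$$X(a,\delta)=p(a,\delta)\,\mathbb I\big(r(a,\delta)\le1\big),\qquad J(a)=\mathbb E\,X(a,\delta),\qquad V(a)=\mathbb P\{r(a,\delta)>1\}.\quad ◁$$

**Definition 3.2 (Risk at detection level $\beta$).** For $\beta\ge0$, let

$$\gamma(\beta)=\sup\{J(a):V(a)\le\beta\}.\quad ◁$$

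Let $\delta_1,\dots,\delta_N$ be independent samples from $\mathbb P$, with empirical distribution $\mathbb P_N$. Replacing $\mathbb P$ by $\mathbb P_N$ defines $J_N$, $V_N$ and $\gamma_N(\beta)$.

The maximum expected loss [1, (7)] is $\gamma_{RA}=\gamma(1)$. The maximally robust restriction [1, (9)] is $\gamma(0)$, with stealthiness required almost surely. The SDP of [1, Theorem 4.4] computes $\gamma_N(0)$. Our aim is to compute $\gamma_N(\beta)$ and relate it to the unsampled risk.

**Lemma 3.1.** Restricting to finite attacks does not change $\gamma(\beta)$ or $\gamma_N(\beta)$.

*Proof.* Let $a^\tau$ be $a$ truncated after time $\tau$, and fix $\rho'\in(\rho,1)$. The resolvent of $A(\delta)$ is uniformly bounded on $|z|=\rho'$, so Cauchy's formula gives $\|A(\delta)^k\|\le c\rho'^k$ uniformly in $\delta$. Hence $x[\tau+1]\to0$ and $r(a^\tau,\delta)\le r(a,\delta)+o(1)$, both uniformly in $\delta$.

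For $\theta\in(0,1)$ and large $\tau$, the attack $\theta a^\tau$ is therefore stealthy wherever $a$ is. Fatou's lemma gives $\liminf_\tau J(\theta a^\tau)\ge\theta^2J(a)$. Now let $\theta\to1$. The same argument applies to $\mathbb P_N$. ∎

## IV. Risk assessment for a bounded-rational adversary

### A. Approximating the attack space

Truncating an impulse response gives an absolute error, which is of no use where the residual gain is nearly zero. We need a relative error instead. Define

$$K=\Big\lceil\frac{\ln4}{\ln(1/\rho)}\Big\rceil,\qquad M=2n+\Big\lceil\log_2\frac8\eta\Big\rceil,\qquad L=K(n+M),\qquad d=mL.\tag{2}$$

Thus $d=O\big(m(n+\ln\frac1\eta)/(1-\rho)\big)$. Let $\mathcal T$ be the cone of positive semidefinite $d\times d$ block Toeplitz matrices with $m\times m$ blocks. A finite attack has the autocorrelation matrix

$$T(a)=\sum_k\xi_k\xi_k^T\in\mathcal T,\qquad \xi_k=\begin{bmatrix}a[k]^T&\cdots&a[k-L+1]^T\end{bmatrix}^T.$$

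**Lemma 4.1.** There are explicit $d\times d$ matrices $P(\delta),R(\delta)\succeq0$ such that every finite attack satisfies

$$
\begin{aligned}
p(a,\delta)&\le\langle P(\delta),T(a)\rangle\le e^\eta p(a,\delta),\\
r(a,\delta)&\le\langle R(\delta),T(a)\rangle\le e^\eta r(a,\delta).
\end{aligned}\tag{3}
$$

Under Assumption 2.2, also $\langle P(\delta),T(a)\rangle\le\bar\gamma\langle R(\delta),T(a)\rangle$.

*Proof.* Fix $\delta$ and put $h(\zeta)=\det(I-\zeta A^K)$. The eigenvalues of $A^K$ have modulus at most $1/4$. The Taylor coefficients $c_j$ of $1/h$ are therefore dominated by those of $(1-\zeta/4)^{-n}$, so $\sum_j|c_j|2^j\le2^n$. With $g(\zeta)=\sum_{j<M}c_j\zeta^j$, we get on $|\zeta|=1$

$$|hg-1|\le(5/4)^n2^{n-M}\le\eta/8 .$$

Hence the scalar filter $\phi(z)=h(z^{-K})g(z^{-K})/(1-\eta/8)$ satisfies $1\le|\phi|^2\le e^\eta$ on the unit circle.

Let $G_p$ be the transfer function from $a$ to $y_p$. Then $\det(I-z^{-1}A)G_p(z)$ is a polynomial in $z^{-1}$ of degree at most $n$. Moreover,

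$$h(z^{-K})=\det(I-z^{-1}A)\,\det\Big(\sum_{k<K}z^{-k}A^k\Big).$$

So $\phi G_p$ is a polynomial in $z^{-1}$ of degree at most $nK+(M-1)K<L$. Collect its coefficients in $H=[H_0\ \cdots\ H_{L-1}]$ and set $P=H^TH$. Define $R$ likewise, with the same $\phi$.

If $\phi a$ denotes the filtered attack, then $\langle P,T(a)\rangle=p(\phi a,\delta)$ and $\langle R,T(a)\rangle=r(\phi a,\delta)$. Parseval's identity gives (3). Assumption 2.2, applied to $\phi a$, gives the last claim. ∎

The next fact is classical. We include the proof because it shows how to recover an attack from a matrix.

**Lemma 4.2.** The matrices $T(a)$ are dense in $\mathcal T$.

*Proof.* Write the blocks of $T\in\mathcal T$ as $W_i^TW_j$, with $W_0,\dots,W_{L-1}\in\mathbb R^{d\times m}$. The matrices $[W_0\cdots W_{L-2}]$ and $[W_1\cdots W_{L-1}]$ have the same Gram matrix. Hence $W_i=U^iW_0$ for some orthogonal $U$.

For $l\in[d]$ and $0\le k<\tau$, let $a_l[k]$ be column $l$ of $W_0^TU^k$. For $L-1\le k<\tau$, the terms $\xi_k\xi_k^T$ of these $d$ signals sum to $T$. The remaining $2(L-1)$ terms of each signal are bounded independently of $\tau$. Concatenate the signals with pauses of length $L$ and divide by $\sqrt\tau$. The result has $T(a)=T+O(1/\tau)$. ∎

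### B. Risk assessment

Write $P_i=P(\delta_i)$, $R_i=R(\delta_i)$ and $P_S=\sum_{i\in S}P_i$. For $S\subseteq[N]$, consider the SDP

$$v(S)=\sup_{T\in\mathcal T}\Big\{\tfrac1N\langle P_S,T\rangle:\ \langle R_i,T\rangle\le1\ \ \forall i\in S\Big\}.\tag{4}$$

Let $\mathcal S$ be the family of sets $\{i:\langle R_i,T\rangle\le1\}$, as $T$ ranges over the symmetric block Toeplitz matrices. Put

$$v_N(\beta)=\max\{v(S):S\in\mathcal S,\ |S|\ge(1-\beta)N\}.$$

**Theorem 4.3.** For every sample and every $\beta\ge0$,

$$e^{-\eta}\gamma_N(\beta)\le v_N(\beta)\le e^\eta\gamma_N(\beta),$$

where infinite values are allowed. The value $v_N(0)=v([N])$ is given by a single SDP, and in general $|\mathcal S|\le(N+1)^{md}$.

*Proof.* Let $a$ be finite with $V_N(a)\le\beta$, and put $T=e^{-\eta}T(a)$. By (3), the set $S\in\mathcal S$ defined by $T$ contains every scenario for which $a$ is stealthy. Hence $|S|\ge(1-\beta)N$ and $v(S)\ge e^{-\eta}J_N(a)$.

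Conversely, let $T$ be feasible in (4) and let $\theta\in(0,1)$. An attack with $T(a)$ close enough to $\theta T$ is stealthy on $S$, and $J_N(a)\ge e^{-\eta}\langle P_S,T(a)\rangle/N$. Lemma 4.2 and $\theta\to1$ give the upper bound.

Finally, shrinking $T$ slightly does not change the set it defines. So the members of $\mathcal S$ correspond to the open cells cut out by at most $N$ hyperplanes in dimension at most $md$. There are at most $\sum_{j\le md}\binom Nj\le(N+1)^{md}$ such cells. ∎

In words, each additional scenario costs one scalar inequality in (4). No condition on the zeros of the system is needed.

To obtain an attack that also performs well on unseen scenarios, we regularize (4). Let $\mathcal W_S$ be the range of $\sum_{i\in S}(P_i+R_i)$. Let $T|_{\mathcal W}$ be the quadratic form $T$ restricted to a subspace $\mathcal W$, written in an orthonormal basis. Consider the convex program

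$$\sup_{T\in\mathcal T}\Big\{\frac d\eta\ln\langle P_S,T\rangle+\ln\det\big(T|_{\mathcal W_S}\big):\ \langle R_i,T\rangle\le1\ \ \forall i\in S\Big\}.\tag{5}$$

Let $a_S$ be a finite attack such that $T(a_S)$ is feasible and within $\eta^2/24$ of the optimal value. It may be selected by any fixed measurable rule that uses only the scenarios in $S$. Appendix A.1 shows that such an attack exists. If $P_S=0$, put $a_S=0$.

**Theorem 4.4 (Main result).** Suppose that Assumption 2.2 holds and that

$$N\ge\frac{480\,d\,\ln(5/\lambda)}{\eta^3\epsilon}.\tag{6}$$

Let $a^\star=e^{-\eta/2}a_{[N]}$. With probability at least $1-\lambda$, we have $V(a^\star)\le\epsilon$ and

$$e^{-\eta}\big(\gamma(0)-\epsilon\bar\gamma\big)\ \le\ \gamma_N(0)\ \le\ e^{9\eta}\big(J(a^\star)+\epsilon\bar\gamma\big)\ \le\ e^{9\eta}\big(\gamma(\epsilon)+\epsilon\bar\gamma\big).\tag{7}$$

*Proof.* See Appendix A.1. ∎

Up to the stated errors, no maximally robust attack does better than the sampled value. Moreover, one explicit and rarely detected attack attains that value under the true distribution. The sample size is known in advance and does not depend on the number of uncertain parameters.

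We next drop the restriction $\beta=0$.

**Theorem 4.5.** Suppose that Assumption 2.2 holds. Let $\kappa=\lceil6\eta^{-2}\ln(16/\epsilon)\rceil$ and

$$N\ge\frac8{\eta\epsilon}\Big((d\kappa+1)\ln\frac{512}{\eta\epsilon}+\ln\frac{16}\lambda\Big).\tag{8}$$

With probability at least $1-\lambda$, every finite attack $a$ and its multiple $a'=e^{-3\eta/2}a$ satisfy

$$V(a')\le e^\eta\big(V_N(a)+\epsilon\big),\qquad J_N(a)\le e^{7\eta}\big(J(a')+\epsilon\bar\gamma\big),\tag{9}$$

as well as (9) with $(V,J)$ and $(V_N,J_N)$ exchanged. On this event, for all $\beta\ge0$ and $\beta'=e^\eta(\beta+\epsilon)$,

$$\gamma_N(\beta)\le e^{7\eta}\big(\gamma(\beta')+\epsilon\bar\gamma\big),\qquad\gamma(\beta)\le e^{7\eta}\big(\gamma_N(\beta')+\epsilon\bar\gamma\big).$$

In particular,

$$e^{-8\eta}v_N(1)-\epsilon\bar\gamma\ \le\ \gamma_{RA}\ \le\ e^{8\eta}\big(v_N(1)+\epsilon\bar\gamma\big).\tag{10}$$

*Proof.* See Appendix A.2. ∎

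For fixed $n,m,\rho,\eta$, computing $v_N(1)$ takes a number of SDPs that is polynomial in $N$. Unless P = NP, no method can be polynomial in the system size as well.

**Lemma 4.6 (Hardness).** For every $c\in(0,1)$, it is NP-hard to approximate $\gamma_N(1)$ within a factor $N^{1-c}$, even when $A=0$ and $\bar\gamma=1$.

*Proof.* Take a graph on $[N]$ with independence number $\alpha$. Let $n=m=N$, $A=0$ and $B=I$, and let $s_i$ be the attack energy in channel $i$. Give scenario $i$ the energies $p=s_i$ and $r=s_i+N^2\sum_{j\sim i}s_j$.

Unit energies on a largest independent set give $N\gamma_N(1)\ge\alpha$. Conversely, the stealthy scenarios with $s_i>N^{-2}$ form an independent set, and each contributes at most one. So $N\gamma_N(1)\le\alpha+1/N$. Approximating $\alpha$ within $N^{1-c}$ is NP-hard for every $c\in(0,1)$ [18]. ∎

### C. Necessity of the sample size

**Theorem 4.7.** Let $n\ge3m$, $\rho\in[1/2,1)$, $\epsilon\le1/40$ and $\Lambda=nm/(1-\rho)$. There is a finite set $\Omega$ of systems, satisfying Assumptions 2.1 and 2.2 with $\bar\gamma=1$, for which the following statements hold. Each hypothesis is required for every distribution on $\Omega$.

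1. If some method returns from $N$ samples an attack with $J(a)\ge0.9\gamma(0)-2\epsilon$ with probability at least $0.9$, then $N\ge\Lambda/(4800\epsilon)$.
2. Fix $\beta\ge0$. If $0.9\gamma(0)-2\epsilon\le\gamma_N(\beta)\le1.1\gamma_{RA}+2\epsilon$ with probability at least $0.99$, then $N\ge\Lambda/(20000\epsilon)$.
3. For an absolute constant $c>0$, suppose $\Lambda\ge1/c$ and $\epsilon\le c$. If some estimator satisfies $|\hat\gamma-\gamma_{RA}|\le c\gamma_{RA}+2\epsilon$ with probability at least $0.9$, then $N\ge c\Lambda/(\epsilon\ln\Lambda)$.

*Proof.* See Appendix A.3. ∎

With $\eta=\lambda=0.01$, Theorem 4.4 meets the hypotheses of items 1 and 2 using $O(\Lambda/\epsilon)$ samples. Hence the worst-case number of scenarios needed, both to design the attack and to trust the SDP of [1], is

$$\Theta\Big(\frac{nm}{(1-\rho)\,\epsilon}\Big).$$

By item 3, the sample size for (10) is optimal among all estimators up to logarithmic factors.

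## V. Numerical example

Both illustrations below are evaluated in closed form.

Let $y_p[k]=a[k-1]$ and $y_r[k]=\delta a[k-1]$, where $\delta=1$ with probability $0.99$ and $\delta=10$ otherwise. Then $\gamma(0)=0.01$ and $\gamma_{RA}=0.99$. The SDP of [1] returns $1$ with probability $0.99^N$ and $0.01$ otherwise. It thus converges to a value 99 times smaller than the risk, whereas $\gamma_N(1)\to0.99$.

Replacing 10 by a larger gain makes the ratio arbitrarily large. Making that gain much rarer than $1/N$ shows that $\gamma(\epsilon)$ in (7) cannot be replaced by $\gamma(0)$.

Next let $n=6$, $m=1$, $\rho=0.9$ and $\eta=0.1$. Then (2) gives $K=14$, $M=19$ and $d=350$. The program sizes compare as follows.

| $N$ | LMI order in [1] | Unknowns in [1] | LMI order in (4) | Unknowns in (4) |
|---|---|---|---|---|
| 21 | 127 | 8,022 | 350 | 350 |
| 100 | 601 | 180,400 | 350 | 350 |
| 1000 | 6001 | 18,004,000 | 350 | 350 |

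## VI. Conclusion and future work

We reduced the sampled risk assessment problem to SDPs with an LMI of fixed order, and we bounded the sampling error a priori at every detection level. For the maximally robust adversary, the number of scenarios is optimal in $n$, $m$, $\rho$ and $\epsilon$.

The constants in (6) and (8) are conservative, and we have not shown that the dependence on $\eta$ and $\lambda$ is optimal. Closing the logarithmic gap for $\gamma_{RA}$ also remains open.

## Appendix

### A.1. Proof of Theorem 4.4

The proof assigns each scenario a weight that bounds its influence on the solution of (5). The total weight is $O(d/\eta)$, however many scenarios there are. Put $w=d/\eta$.

**Step 1 (Optimality conditions).** Let $S$ be a finite list of scenarios with $P_S\ne0$. Write $\mathcal W=\mathcal W_S$, and let $\mathcal K$ be the closure of the convex cone $\{T|_{\mathcal W}:T\in\mathcal T\}$. This cone contains the identity. The objective $F_S$ and the constraints of (5) depend only on $Z=T|_{\mathcal W}$.

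By Lemmas 4.1 and 4.2, every feasible $Z\in\mathcal K$ has $\langle P_i,Z\rangle\le\bar\gamma$ for $i\in S$. Since $\sum_{i\in S}(P_i+R_i)$ is positive definite on $\mathcal W$, the feasible subset of $\mathcal K$ is compact. So $F_S$ has a maximizer $Z_S\succ0$ there.

For $\theta\in(0,1)$, the matrix $\theta Z_S$ is strictly feasible and is a limit of matrices $T(a)|_{\mathcal W}$. Hence (5) has value $F_S(Z_S)$, and $a_S$ exists. One measurable choice is the first suitable attack in an enumeration of the finite attacks with rational entries.

Strict feasibility gives multipliers $\mu_i\ge0$ with $\mu_i\langle R_i,Z_S\rangle=\mu_i$, such that $Z_S$ maximizes $F_S(Z)-\sum_i\mu_i\langle R_i,Z\rangle$ over $\mathcal K$. Differentiating along $Z_S+tZ$ yields

$$w\frac{\langle P_S,Z\rangle}{\langle P_S,Z_S\rangle}+\operatorname{tr}(Z_S^{-1}Z)\le\sum_{i\in S}\mu_i\langle R_i,Z\rangle\qquad\forall Z\in\mathcal K.\tag{11}$$

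Equality holds for $Z=Z_S$, since $t$ may then take either sign. Thus $\mu(S)=w+\dim\mathcal W\le w+d$. For feasible $Z$, (11) now gives

$$\langle P_S,Z\rangle\le(1+\eta)\langle P_S,Z_S\rangle.\tag{12}$$

Choose $S_0\subseteq S$ with $|S_0|\le d$ and $\mathcal W_{S_0}=\mathcal W$. Define

$$\pi_i=\frac{\langle P_i,Z_S\rangle}{\langle P_S,Z_S\rangle},\qquad\omega_i=\mu_i+2w\pi_i+\mathbb I(i\in S_0).$$

Then $\omega(S)\le3w+2d\le5d/\eta$. Call $I\subseteq S$ *light* if $\omega(I)\le\eta/12$.

**Step 2 (Removing a light set).** We claim that every light $I$, including $I=\emptyset$, satisfies

$$\mathcal W_{S\setminus I}=\mathcal W,\qquad e^{-\eta}Z_S\preceq T(a_{S\setminus I})|_{\mathcal W}\preceq e^\eta Z_S.\tag{13}$$

A light set avoids $S_0$, which proves the first part. It also has $\pi(I)<1$, so $P_{S\setminus I}\ne0$.

Let $Z=T(a_{S\setminus I})|_{\mathcal W}$. Let $s_j>0$ be the eigenvalues of $Z_S^{-1}Z$ and let $\sigma=\max_j|s_j-1|$, so that $(1-\sigma)Z_S\preceq Z\preceq(1+\sigma)Z_S$. Put

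$$u=\frac{\langle P_{S\setminus I},Z\rangle}{\langle P_{S\setminus I},Z_S\rangle},\qquad\bar u=\frac{\langle P_S,Z\rangle}{\langle P_S,Z_S\rangle}.$$

Since $u\le1+\sigma$ and $\bar u\ge(1-\pi(I))u+(1-\sigma)\pi(I)$, we have $u-\bar u\le2\sigma\pi(I)$. Also, $\langle R_i,Z\rangle$ is at most $1$ for $i\notin I$ and at most $1+\sigma$ for $i\in I$. So (11) gives

$$w(\bar u-1)+\sum_j(s_j-1)\le\sigma\mu(I).$$

The matrix $Z_S$ is feasible for $S\setminus I$, and $Z$ is nearly optimal for that list. Using $\ln u\le u-1$, we obtain

$$-\frac{\eta^2}{24}\le w\ln u+\sum_j\ln s_j\le\sigma\,\omega(I)-\sum_j(s_j-1-\ln s_j).$$

Every term of the last sum is nonnegative. A term with $|s_j-1|=\sigma$ is at least $\sigma^2/(2+2\sigma)$. Therefore

$$\frac{\sigma^2}{2(1+\sigma)}\le\frac{\sigma\eta}{12}+\frac{\eta^2}{24}.$$

If $\sigma>\eta/2$, this gives $\sigma/(1+\sigma)<\eta/3$, whereas $\sigma/(1+\sigma)>\eta/(2+\eta)\ge\eta/3$. Hence $\sigma\le\eta/2$, which proves (13).

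**Step 3 (Detection probability).** Say that $S$ *misses* $\delta$ if $P_S\ne0$ and at least one of the following holds:

- the range of $P(\delta)+R(\delta)$ is not contained in $\mathcal W_S$;
- $\langle R(\delta),T(a_S)\rangle>e^\eta$.

Let $\psi$ be the probability, given the sample, that $[N]$ misses a fresh $\delta$. By (3), $a^\star$ is stealthy for every $\delta$ that is not missed. So $V(a^\star)\le\psi$.

Draw $N+k$ scenarios. Call a $k$-element set $I\subseteq[N+k]$ *bad* if its complement $I^c$ misses $\delta_i$ for all $i\in I$. The expected number of bad sets is $\binom{N+k}{k}\mathbb E\psi^k$.

To bound this number, fix the scenarios and delete $k$ of them one at a time. When the current list is $S$, delete $i$ with probability $\omega_i/\omega(S)$, using the weights of that list. If $P_S=0$, delete arbitrarily.

Suppose that $I$ is bad and $I^c\subsetneq S$. Then $P_S\ne0$. The set $S\cap I$ is not light, since otherwise (13) would show that $I^c$ misses none of its members. So the next deletion falls in $I$ with probability at least $1/b$, where $b=60d/\eta^2$.

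Each bad set is thus the deleted set with probability at least $b^{-k}$, and so there are at most $b^k$ bad sets. It follows that $\mathbb E\psi^k\le k!\,(b/N)^k$ for all $k$, and hence $\mathbb Ee^{N\psi/(2b)}\le2$. By (6),

$$\Pr\{\psi>\epsilon\}\le2e^{-N\epsilon/(2b)}\le2\lambda/5.$$

**Step 4 (Loss of the computed attack).** Now let $S=[N]$. Put $\hat v=\langle P_S,Z_S\rangle/N$, or $\hat v=0$ if $P_S=0$. Theorem 4.3 and (12) give $\gamma_N(0)\le e^{2\eta}\hat v$. For the middle inequality of (7), it remains to bound the probability of

$$\mathcal B=\big\{\psi\le\epsilon,\ \ \hat v>e^{7\eta}(J(a^\star)+\epsilon\bar\gamma)\big\}.$$

Let $k=\lceil\eta^{-1}\ln(5/\lambda)\rceil$, so that (6) gives $N\epsilon\ge240dk/\eta^2$. Define

$$Y(a,\delta)=\langle P(\delta),T(a)\rangle\,\mathbb I\big(\langle R(\delta),T(a)\rangle\le e^\eta\big),\qquad\ell(a)=\max\{\mathbb E_\delta Y(a,\delta),\ \epsilon\bar\gamma\},$$

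$$\Xi=\sum_{i_1,\dots,i_k\ \text{distinct}}\ \prod_{j=1}^k\frac{Y(a_{S\setminus I},\delta_{i_j})}{N\,\ell(a_{S\setminus I})},\qquad I=\{i_1,\dots,i_k\}.$$

Note that $Y\le e^\eta\bar\gamma$. The attack $a_{S\setminus I}$ is independent of the scenarios in $I$. So each product has expectation at most $N^{-k}$, and $\mathbb E\,\Xi\le1$.

Suppose that $\mathcal B$ occurs and that $I$ is light. If $\delta$ is not missed by $S$, then (13), applied to $I$ and to $\emptyset$, and (3) give

$$Y(a_{S\setminus I},\delta)\le e^{2\eta}\langle P(\delta),T(a_S)\rangle\le e^{4\eta}X(a^\star,\delta).$$

The missed scenarios have probability at most $\epsilon$. Hence

$$\ell(a_{S\setminus I})\le e^{4\eta}\big(J(a^\star)+\epsilon\bar\gamma\big)<e^{-3\eta}\hat v.$$

For $i\in I$, (13) also gives $Y(a_{S\setminus I},\delta_i)\ge e^{-\eta}N\hat v\,\pi_i$. So a tuple with light $I$ contributes at least $e^{2\eta k}\prod_j\pi_{i_j}$ to $\Xi$.

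On $\mathcal B$ we have $\pi_i\le\bar\gamma/(N\hat v)\le1/(N\epsilon)$. Draw $k$ indices without replacement, with probabilities proportional to $\pi$. The removed mass never exceeds $k/(N\epsilon)\le\eta/2$. Each draw therefore selects $i$ with conditional probability at most $\min\{2,e^\eta\}\pi_i$. The expected weight of the drawn set is at most

$$\frac{2k}{N\epsilon}\cdot\frac{5d}\eta\le\frac\eta{24},$$

so it is light with probability at least $1/2$. Consequently the sum of $\prod_j\pi_{i_j}$ over light tuples is at least $e^{-\eta k}/2$.

Thus $\Xi\ge e^{\eta k}/2$ on $\mathcal B$. Markov's inequality gives $\Pr(\mathcal B)\le2e^{-\eta k}\le2\lambda/5$.

**Step 5 (Lower estimate).** The first inequality of (7) is trivial if $\gamma(0)\le\epsilon\bar\gamma$. Otherwise, fix a finite attack with $V(a)=0$ and $J(a)\ge\max\{\epsilon\bar\gamma,\gamma(0)-\epsilon\bar\gamma\}$. Almost surely $\gamma_N(0)\ge J_N(a)$. Since $0\le X\le\bar\gamma$, the multiplicative Chernoff bound gives

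$$\Pr\{J_N(a)<(1-\eta/2)J(a)\}\le e^{-\eta^2N\epsilon/8}\le\lambda/5.$$

The failure probabilities in Steps 3–5 add up to at most $\lambda$. The last inequality of (7) follows from $V(a^\star)\le\epsilon$. ∎

### A.2. Proof of Theorem 4.5

The proof relies on two published results.

*Relative deviations* [19, Theorem 5.1]. Suppose a class of events induces at most $\Pi$ subsets on any $2N$ points, and put $\alpha=(\ln\Pi+\ln(8/\lambda))/N$. With probability at least $1-\lambda$, every event $E$ in the class satisfies

$$\mathbb Q(E)-\mathbb Q'(E)\le2\sqrt{\alpha\,\mathbb Q(E)}$$

for both $(\mathbb Q,\mathbb Q')=(\mathbb P,\mathbb P_N)$ and $(\mathbb Q,\mathbb Q')=(\mathbb P_N,\mathbb P)$.

*Warren's bound* [20]. If $s\ge\nu$, then $s$ real polynomials of degree at most two in $\nu$ variables have at most $(16es/\nu)^\nu$ sign patterns in $\{-,0,+\}^s$.

**Step 1 (Matrices of low rank).** For $Z=GG^T$ with $G\in\mathbb R^{d\times\kappa}$, and for $t\in\mathbb R$, consider the events

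$$\{\delta:\langle R(\delta),Z\rangle>1\},\qquad\{\delta:\langle P(\delta),Z\rangle>t,\ \langle R(\delta),Z\rangle\le1\}.$$

On $2N$ points they are determined by the signs of $4N$ quadratics in $\nu=d\kappa+1$ variables. So $\Pi\le2(64eN/\nu)^\nu$. The inequality $\ln x\le cx-\ln c-1$, with $x=N/\nu$ and $c=\eta\epsilon/8$, gives

$$\nu\ln\frac{64eN}\nu\le\frac{\eta\epsilon N}8+\nu\ln\frac{512}{\eta\epsilon}.$$

By (8), $\alpha\le\eta\epsilon/4$. Now use $2\sqrt{\alpha x}\le\eta x/2+2\alpha/\eta$. With probability at least $1-\lambda$, all these events satisfy

$$\mathbb Q(E)\le e^\eta\big(\mathbb Q'(E)+\epsilon/2\big)\tag{14}$$

for both orders of the two measures. Fix a sample for which this holds.

**Step 2 (Reduction to low rank).** Given a finite attack $a$, put $T=e^{-2\eta}T(a)$. Let $Z=\kappa^{-1}\sum_{j=1}^\kappa g_jg_j^T$, with independent $g_j\sim\mathcal N(0,T)$.

Let $Q\succeq0$. If $\langle Q,T\rangle=0$, then $\langle Q,Z\rangle=0$ almost surely. Otherwise $\langle Q,Z\rangle/\langle Q,T\rangle$ is a convex combination of $\chi^2_\kappa/\kappa$ variables. By Jensen's inequality, it obeys their Chernoff tail bound $e^{-\kappa(x-1-\ln x)/2}$ at level $x$. At $x=e^{\pm\eta}$, this bound is at most $e^{-\kappa\eta^2/6}\le\epsilon/16$.

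Combining this with (3), for each $\delta$ we have, with probability at least $1-\epsilon/4$ over $Z$,

$$p(a',\delta)\le\langle P(\delta),Z\rangle\le p(a,\delta),\qquad r(a',\delta)\le\langle R(\delta),Z\rangle\le r(a,\delta).\tag{15}$$

**Step 3 (Transfer).** When (15) holds, we have for every $t\ge0$

$$r(a',\delta)>1\ \Rightarrow\ \langle R(\delta),Z\rangle>1\ \Rightarrow\ r(a,\delta)>1,$$

$$X(a,\delta)>t\ \Rightarrow\ \big(\langle P(\delta),Z\rangle>e^{-3\eta}t,\ \langle R(\delta),Z\rangle\le1\big)\ \Rightarrow\ X(a',\delta)>e^{-6\eta}t.$$

Apply (14) to the middle events and average over $Z$. Each implication costs at most $\epsilon/4$, so

$$\mathbb Q\{r(a',\delta)>1\}\le e^\eta\big(\mathbb Q'\{r(a,\delta)>1\}+\epsilon\big),$$

$$\mathbb Q\{X(a,\delta)>t\}\le e^\eta\big(\mathbb Q'\{X(a',\delta)>e^{-6\eta}t\}+\epsilon\big).$$

Integrating the second inequality over $t\in[0,\bar\gamma]$ completes the proof of (9) and of its exchanged form. Taking suprema and using Lemma 3.1 gives the bounds for all $\beta$. The case $\beta=1$, together with Theorem 4.3, gives (10). ∎

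### A.3. Proof of Theorem 4.7

We first construct many systems whose output energies the adversary can set independently.

**Lemma A.3.1.** If $n\ge3m$, there are $D\ge\Lambda/30$ single-output systems of order $n$ with $m$ inputs, satisfying Assumption 2.1, whose output energies $E_j(a)$ have the following property. Every point of $[1/2,1]^D$ is a limit of vectors $(E_1(a),\dots,E_D(a))$ with $a$ finite.

*Proof.* Let $\nu=\lfloor n/3\rfloor\ge n/5$ and $\Delta=6(1-\rho)/\nu$. For $l=0,\dots,\lfloor1/\Delta\rfloor$, put $c_l=l\Delta-1/2$, $\theta_l=\arccos c_l$ and

$$b_l(z)=-\frac{\rho^2-c_l(1+\rho^2)z^{-1}+z^{-2}}{1-c_l(1+\rho^2)z^{-1}+\rho^2z^{-2}},\qquad f_l=\frac{1+b_l}{2\nu}\sum_{k<\nu}b_l^k .$$

Since $|c_l|(1+\rho^2)<2\rho$, the poles of $b_l$ have modulus $\rho$. The real filter $f_l$ has order at most $2\nu$. For $\theta\in(0,\pi)$, direct substitution gives

$$b_l(e^{\mathrm i\theta})=\frac{1+\mathrm it}{1-\mathrm it},\qquad t=\frac{(1+\rho^2)(\cos\theta-c_l)}{(1-\rho^2)\sin\theta}.$$

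Hence $f_l(e^{\mathrm i\theta_l})=1$. For $t\ne0$, summing the geometric series gives

$$|f_l(e^{\mathrm i\theta})|\le\frac1{\nu|t|}\le\frac{2(1-\rho)}{\nu|\cos\theta-c_l|}.$$

At $\theta=\theta_{l'}$, the right side equals $1/(3|l-l'|)$. Therefore

$$\sum_{l'\ne l}|f_l(e^{\mathrm i\theta_{l'}})|^2\le\pi^2/27<1/2.$$

For each $l$ and each attack channel, form a system that stores $a$ in $m$ delay states and passes the chosen delayed channel through $f_l$. Its order is at most $m+2\nu\le n$, and we pad it with zero states. Its input matrix has full column rank. This gives $D\ge m/\Delta\ge\Lambda/30$ systems.

The burst $\sqrt{2/\tau}\cos(\theta_{l'}k)$, $0\le k<\tau$, produces through $f_l$ an energy that tends to $|f_l(e^{\mathrm i\theta_{l'}})|^2$ as $\tau\to\infty$. The energies of bursts separated by long pauses add in the limit. So $(I+\Gamma)s$ is a limit of energy vectors for every $s\ge0$, where $\Gamma$ is a nonnegative matrix with row sums below $1/2$.

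For $y\in[1/2,1]^D$, the map $s\mapsto y-\Gamma s$ is a contraction of $[0,1]^D$ into itself. Its fixed point solves $(I+\Gamma)s=y$. ∎

Let $\Omega$ consist of a null scenario with $p=r=0$, and of the scenarios $(j,t)$, $j\in[D]$, $t\in\{1,2\}$, with $p=r=tE_j(a)$. Then $\bar\gamma=1$. Each scenario is a stable plant under actuator attack, with zero controller and a detector that monitors the plant output.

Suppose that $(j,t)$ has probability $\alpha_{jt}$. Index $j$ contributes at most $\alpha_{j1}$ to $J(a)$ if $E_j>1/2$, and at most $\alpha_{j1}/2+\alpha_{j2}$ otherwise. By Lemma A.3.1 and scaling, each $E_j$ can be made to approach $1$ or $1/2$ from below, independently of the others. Hence

$$\gamma_{RA}=\sum_j\max\{\alpha_{j1},\ \alpha_{j1}/2+\alpha_{j2}\}.\tag{16}$$

**Item 1.** Let $q=40\epsilon$. Choose independent types $t_j$, equal to $1$ with probability $2/3$ and to $2$ otherwise. Give mass $q/D$ to each $(j,t_j)$ and the rest to the null scenario. Then $\gamma(0)=q$.

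Index $j$ occurs in the sample with probability at most $Nq/D$. Given that it does not occur, $t_j$ keeps its distribution and is independent of the returned attack. Its expected contribution to $J$ is then at most $(q/D)\max\{\frac23,\frac13+\frac13\}$. Therefore

$$\mathbb E J\le q\Big(\frac23+\frac{Nq}{3D}\Big).$$

The hypothesis gives $\mathbb EJ\ge0.9\cdot0.85\,q$. So $Nq/D\ge1/4$, and $N\ge\Lambda/(4800\epsilon)$.

**Item 2.** Again let $q=40\epsilon$, and take $\alpha_{j1}=2q/(3D)$ and $\alpha_{j2}=q/(3D)$. Then $\gamma(0)=\gamma_{RA}=2q/3$. The hypothesis implies $0<\gamma_N(\beta)\le0.79q$ with probability at least $0.99$.

Let $N'$ be the number of non-null samples, so that $\gamma_N(\beta)\le N'/N$. Then $Nq\ge\Pr\{N'\ge1\}\ge0.99$, and $\mathbb E(N'/N)^2\le q^2+q/N\le2.02q^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\gamma_N(\beta)\le0.79q+0.1\sqrt{2.02}\,q\le0.94q.$$

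On the other hand, let $E_j$ approach $1/t$ whenever index $j$ occurs exactly once in the sample, as $(j,t)$. Let it approach $1/2$ otherwise. This shows that $N\gamma_N(0)$ is at least the number of indices that occur exactly once. So $\mathbb E\gamma_N(\beta)\ge q(1-Nq/D)$. Thus $Nq/D\ge0.06$, and $N\ge\Lambda/(20000\epsilon)$.

**Item 3.** We use the following result of Valiant and Valiant [21]; see also [22, Theorem 3]. There is an absolute $c_0\in(0,1)$ such that, for all sufficiently large $D$, estimating the total variation distance between two unknown distributions on $[D]$ within $c_0$, with probability at least $2/3$, requires at least $c_0D/\ln D$ samples.

Take $c\le c_0/12$ and $q=12\epsilon/c_0\le1$. Given distributions $u,u'$ on $[D]$, put $\alpha_{j1}=2qu_j/3$ and $\alpha_{j2}=qu'_j/3$. By (16),

$$\gamma_{RA}=\frac q3\big(2+d_{TV}(u,u')\big)\le q.$$

So $3\hat\gamma/q-2$ estimates $d_{TV}(u,u')$ within $3c+c_0/2\le c_0$, with probability at least $0.9$.

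The $N$ scenarios can be simulated with one draw from $u$ or $u'$ per non-null scenario. By Markov's inequality, $5Nq$ draws suffice with probability at least $0.8$. The simulation thus succeeds with probability at least $0.7$, which forces $5Nq\ge c_0D/\ln D$. Since $D\ge\Lambda/30$, the claim follows for a small enough absolute constant $c$. ∎
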